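# Worst-case settling time of a one-layer recurrent neural network for constrained pseudoconvex and fractional optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the worst-case settling time of the one-layer recurrent neural network of Liu, Guo and Wang for optimization with linear equality and bound constraints. The setting is that of their finite-time convergence theorem: the gains exceed their thresholds, the objective has Lipschitz constant $l_f$, and the slope at nonoptimal feasible points is at least $\alpha$. Let $\kappa=l_f/\alpha$, let $\epsilon$ be the time constant, and let the initial state be feasible and at distance $D$ from the optimal set. In units of $\epsilon D/\alpha$, the supremum of the settling time over all dimensions is exactly $\kappa$ for objectives pseudoconvex on the feasible region. The standard estimate therefore cannot be improved, even by a constant factor. The supremum is exactly $\sqrt\kappa$ if pseudoconvexity and the Lipschitz bound hold on the whole space. It is of order $\kappa^{1/3}$ for maxima of convex–concave ratios, and it is $(1+o(1))\ln\kappa$ for a single such ratio.

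*Keywords:* Recurrent neural networks; Pseudoconvex optimization; Fractional programming; Finite-time convergence; Lower bounds

## 1. Introduction

Recurrent neural networks are used to solve optimization problems in real time, so the time they need to settle is a basic measure of their performance.

The circuits of Tank and Hopfield (1986) and Kennedy and Chua (1988) were extended to nonsmooth problems by Forti, Nistri, and Quincampoix (2004). Hu and Wang (2006) treated differentiable pseudoconvex objectives with a projection network. Liu, Guo, and Wang (2012) proposed a one-layer network for nonsmooth objectives that need to be pseudoconvex only on the feasible region, with fractional programming as a principal application. Later models vary the architecture, admit more general constraints or weaken the assumptions (e.g., see Qin, Bian, & Xue, 2013; Xu, Chai, Qin, Wang, & Feng, 2020; Liu, Wang, & Qin, 2022).

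Liu et al. (2012, Theorem 6) proved that their network settles in finite time when the slope outside the optimal set is bounded below by $\alpha$. Their argument, like that of Forti et al. (2004), divides an initial energy by its least rate of decrease. In its simplest form it gives
$$T\le \epsilon l_fD/\alpha^2=\kappa\,\epsilon D/\alpha. \tag{1}$$
For convex objectives the factor $\kappa$ can be removed. We know of no earlier result deciding how much of it is needed for pseudoconvex or fractional objectives.

The closest related work concerns the length of gradient curves. Manselli and Pucci (1991) bounded this length for quasiconvex functions in terms of the dimension. Gupta, Balakrishnan, and Ramdas (2021) gave dimension-free upper and lower bounds for smooth functions under the Polyak–Łojasiewicz condition. In discrete time, rates for normalized subgradient methods are known for objectives quasiconvex on the whole space (Kiwiel, 2001; Hu, Li, & Yu, 2020). The domain matters, because a Lipschitz quasiconvex function on a convex body need not have a Lipschitz quasiconvex extension (De Bernardi & Veselý, 2026).

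This paper determines the factor that should replace $\kappa$ in (1), as shown in Table 1. The first row and the upper bound in the last row are standard. The remaining bounds are the contribution of the paper.

**Table 1.** Supremum of $\alpha T/(\epsilon D)$ over all dimensions and feasible initial states, under Assumptions 1–3 and the gain condition (5).

| Objective | Supremum | Theorems |
|---|---|---|
| Convex | $1$ | |
| One convex–concave ratio | $(1+o(1))\ln\kappa$ as $\kappa\to\infty$ | 3, 7 |
| Maximum of such ratios | order $\kappa^{1/3}$ | 2, 6 |
| Pseudoconvex and $l_f$-Lipschitz on $\mathbb R^n$ | $\sqrt\kappa$ | 1, 5 |
| Pseudoconvex on the feasible region | $\kappa$ | 4 |

Section 2 collects preliminaries, and Section 3 describes the problem and the network. Section 4 proves the upper bounds, Section 5 constructs the matching examples, and Section 6 concludes.

## 2. Preliminaries

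We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$.

### 2.1. Nonsmooth analysis

The generalized gradient $\partial f$ and regularity are understood in the sense of Clarke (1983). The normal cone to a convex set $E$ at $x\in E$ is
$$N_E(x)=\{\nu:\nu^T(y-x)\le0\ \text{for all } y\in E\}.$$
If $f=\max_jf_j$, the index $j$ is *active* at $x$ when $f_j(x)=f(x)$.

**Lemma 1** (Clarke, 1983). *The following hold for locally Lipschitz functions.*

(i) *If $x(\cdot)$ is locally Lipschitz and $f$ is regular along it, then for almost all $t$ we have $\frac{d}{dt}f(x(t))=\eta^T\dot x(t)$ for every $\eta\in\partial f(x(t))$.*

(ii) *For a finite maximum $f=\max_j f_j$, the set $\partial f(x)$ lies in the convex hull of the sets $\partial f_j(x)$ with $j$ active. If every $f_j$ is $C^1$, equality holds and $f$ is regular.*

(iii) *Where $h\ne0$, we have $\partial(w/h)\subset(h\,\partial w-w\,\partial h)/h^2$.*

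### 2.2. Pseudoconvex and fractional functions

**Definition 1.** A locally Lipschitz function $f$ is *pseudoconvex* on a convex set $E$ if $\eta^T(y-x)<0$ whenever $x,y\in E$, $f(y)<f(x)$ and $\eta\in\partial f(x)$.

**Definition 2.** A function $f$ is a *convex–concave ratio* on a convex set $E$ if $f=w/h$ near $E$, where

- $w$ and $-h$ are locally Lipschitz near $E$, and regular and convex on $E$;
- $h>0$ on $E$;
- either $h$ is affine or $w\ge0$ on $E$.

This covers linear fractional objectives and the quadratic fractional objectives with convex numerator considered by Liu et al. (2012). The next inequality is the first-order form of the classical parametrization of Dinkelbach (1967).

**Lemma 2.** *If $f=w/h$ is a convex–concave ratio on $E$, then for $x,y\in E$ and $\eta\in\partial f(x)$,*
$$\eta^T(x-y)\ge\frac{h(y)}{h(x)}\big(f(x)-f(y)\big). \tag{2}$$
*In particular, a finite maximum of such ratios is pseudoconvex on $E$.*

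**Proof.** By Lemma 1(iii), $h(x)\eta=\xi+f(x)\zeta$ with $\xi\in\partial w(x)$ and $\zeta\in\partial(-h)(x)$. Regularity and convexity give
$$\xi^T(y-x)\le w(y)-w(x),\qquad \zeta^T(y-x)\le h(x)-h(y).$$
Either $f(x)\ge0$ or the second inequality is an equality. Hence $h(x)\eta^T(y-x)\le w(y)-f(x)h(y)$, which is (2). The last claim follows from Lemma 1(ii). □

## 3. Problem formulation and model description

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\quad u\le x\le v, \tag{3}$$
where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $A$ has full row rank. Let $\mathcal S$ be the feasible region, $\mathcal M$ the optimal set and $f^*$ the optimal value. The equality constraints may be absent, in which case all terms containing $A$ are omitted. Put
$$\Pi(x)=\sigma\|Ax-b\|_1+\mu\sum_i\big[(x_i-v_i)_++(u_i-x_i)_+\big].$$
The network of Liu et al. (2012) is the differential inclusion
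$$\epsilon\dot x\in-\partial f(x)-\partial\Pi(x). \tag{4}$$
We keep their three assumptions.

**Assumption 1.** There are $\hat x\in\mathcal S$ with $u<\hat x<v$ and $r>0$ such that the box $[u,v]$ lies in the closed ball $B(\hat x,r)$.

**Assumption 2.** The function $f$ is regular and pseudoconvex on $\mathcal S$, and its generalized gradients on $B(\hat x,r)$ have norm at most $l_f$.

**Assumption 3.** There is $\alpha>0$ such that every element of $\partial f(x)+\partial\Pi(x)$ has norm at least $\alpha$ when $x\in\mathcal S\setminus\mathcal M$.

They state Assumption 3 with a strict inequality, which amounts to decreasing $\alpha$ arbitrarily little. With $\omega=\min_i\{v_i-\hat x_i,\hat x_i-u_i\}$, their gain condition is
$$\mu>rl_f/\omega,\qquad \sigma>(l_f+\sqrt n\,\mu)\big/\sqrt{\lambda_{\min}(AA^T)}. \tag{5}$$

**Lemma 3** (Liu et al., 2012, Theorems 1–3 and their proofs). *Under Assumptions 1 and 2 and condition (5), every solution of (4) starting in $B(\hat x,r)$ enters $\mathcal S$ in finite time. A solution that is in $\mathcal S$ never leaves it.*

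We study the motion after this entrance. For a solution with $x(0)=x_0\in\mathcal S\setminus\mathcal M$, put $D=\operatorname{dist}(x_0,\mathcal M)$. The *settling time* $T$ is the first time at which $x(t)\in\mathcal M$.

**Definition 3.** For a class of objectives and $\kappa\ge1$, let $\Theta(\kappa)$ be the supremum of $\alpha T/(\epsilon D)$. It is taken over all problems (3) in the class, of any dimension, that satisfy Assumptions 1–3 and (5) with $l_f/\alpha\le\kappa$, and over all such solutions. The four nonconvex classes of Table 1 give, in order, $\Theta_{\rm ratio}$, $\Theta_{\max}$, $\Theta_{\rm global}$ and $\Theta_{\rm feasible}$.

These functions are nondecreasing. They are at least $1$, as $f(x)=x$ on $[0,1]$ shows. By rescaling time, we take $\epsilon=1$ in all proofs and remarks.

## 4. Theoretical analysis

Throughout this section, Assumptions 1–3 and (5) hold, $x_0\in\mathcal S\setminus\mathcal M$, and $\kappa=l_f/\alpha$.

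### 4.1. Motion in the feasible region

**Lemma 4.** *With $\epsilon=1$, the state satisfies*
$$\dot x\in-\partial f(x)-N_{\mathcal S}(x),\qquad x\in\mathcal S. \tag{6}$$
*For almost all $t\in(0,T)$ there is $\eta\in\partial f(x(t))$ such that*
$$\frac d{dt}f(x)=-\|\dot x\|^2,\qquad \alpha\le\|\dot x\|\le\|\eta\|, \tag{7}$$
$$\frac d{dt}\,\tfrac12\|x-y\|^2\le-\eta^T(x-y)\quad\text{for all }y\in\mathcal S. \tag{8}$$

**Proof.** The function $\Pi$ is convex and vanishes on $\mathcal S$, so $\partial\Pi(x)\subset N_{\mathcal S}(x)$ there. Lemma 3 now gives $\dot x=-\eta-\nu$ with $\eta\in\partial f(x)$ and $\nu\in N_{\mathcal S}(x)$. This proves (6) and (8).

The function $s\mapsto\nu^Tx(s)$ is maximal at $s=t$, so $\nu^T\dot x=0$. Thus $\eta^T\dot x=-\|\dot x\|^2$, and (7) follows from Lemma 1(i) and Assumption 3. □

Put $\Delta(t)=f(x(t))-f^*$. By (7), $T\le\Delta(0)/\alpha^2$, which gives (1). If the trajectory on $[0,T]$ has length $\ell$, then (7) and the Cauchy–Schwarz inequality give
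$$T\ge\ell^2/\Delta(0). \tag{9}$$

In the remaining proofs of this section we measure space, objective and time in units of $D$, $\alpha D$ and $D/\alpha$. Thus $D=\alpha=1$ and $l_f=\kappa$, and (7) gives
$$f(x(t))-f(x(s))\ge s-t,\qquad \Delta(t)\ge T-t\qquad(0\le t\le s\le T). \tag{10}$$
Fix $x^*\in\mathcal M$ with $\|x_0-x^*\|=1$. By (8) and pseudoconvexity, the trajectory stays in $B(x^*,1)$.

For convex $f$ we have $\eta^T(x-x^*)\ge\Delta(t)\ge T-t$. Integrating (8) then gives $T\le1$, the first row of Table 1.

### 4.2. Objectives pseudoconvex on the whole space

**Theorem 1.** *If $f$ is pseudoconvex and $l_f$-Lipschitz on $\mathbb R^n$, then $T\le\sqrt\kappa\,\epsilon D/\alpha$.*

**Proof.** We use the inscribed-ball argument familiar from subgradient methods (see Kiwiel, 2001). Every $y$ with $\|y-x^*\|<\Delta(t)/\kappa$ has $f(y)<f(x(t))$, and hence $\eta^T(y-x(t))<0$. Taking the supremum over these $y$ and using (7) and (10), we get
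$$\eta^T(x(t)-x^*)\ge\|\eta\|\Delta(t)/\kappa\ge(T-t)/\kappa .$$
Integrating (8) with $y=x^*$ gives $T^2/(2\kappa)\le1/2$. □

### 4.3. Maxima of ratios

**Theorem 2.** *If $f$ is, near $\mathcal S$, a maximum of finitely many convex–concave ratios on $\mathcal S$, then $T\le(4\kappa)^{1/3}\epsilon D/\alpha$.*

**Proof.** For $t<T$ put $x=x(t)$ and $\rho=\|x-x^*\|$. Define
$$\theta=\frac{\Delta}{2\kappa\rho}\in(0,1/2],\qquad y=x^*+\theta(x-x^*).$$
The Lipschitz bound gives $f(x)-f(y)\ge\Delta/2$. Every denominator is positive and concave, so $h_j(y)\ge\theta h_j(x)$. Applying (2) to the active ratios and using Lemma 1(ii), we obtain
$$(1-\theta)\,\eta^T(x-x^*)=\eta^T(x-y)\ge\frac{\theta\Delta}{2}=\frac{\Delta^2}{4\kappa\rho}.$$
By (8) and (10), $\frac d{dt}\rho^3\le-3(T-t)^2/(4\kappa)$. Integration gives $T^3\le4\kappa$. □

### 4.4. A single ratio

For a single ratio, a long trajectory forces the denominator to decay exponentially. The Lipschitz bound limits this decay.

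**Theorem 3.** *If $f$ is a convex–concave ratio on $\mathcal S$, then for every integer $k\ge2$,*
$$T\le\Big[1+\sqrt{\tfrac{k}{k-1}}\,\big(\ln(1+2\kappa)+3k\big)\Big]\frac{\epsilon D}{\alpha}.$$
*In particular, $\Theta_{\rm ratio}(\kappa)\le\ln\kappa+O(\sqrt{\ln\kappa})$ as $\kappa\to\infty$.*

**Proof.** Write $H(t)=h(x(t))$, and scale $w$ and $h$ together so that $\max_{[0,T]}H=1$. Put $\beta=\sqrt{1-1/k}$ and
$$W_a(s)=\int_a^s\frac{s-t}{H(t)}\,dt,\qquad U=1+W_0 .$$
Then $W_a(a)=W_a'(a)=0$ and $W_a''=1/H\ge1$.

*Step 1: comparison with later states.* Use (2), (8) and (10) with $y=x(s)$. They show that $t\mapsto\|x(t)-x(s)\|$ is nonincreasing on $[0,s]$, which is the self-contraction property of Daniilidis, Ley, and Sabourau (2010). Integrating over $[a,s]$, they also give
$$H(s)W_a(s)\le\tfrac12\|x(a)-x(s)\|^2. \tag{11}$$
The right side is at most $2$. Since $H\le1$, it follows that $1/H\ge U/3$.

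*Step 2: a partition of $[0,T]$.* Let $t_1=0$. Let $t_{j+1}$ be the first $s\in(t_j,T]$ with $\|x(s)-x(t_j)\|^2=2/\beta^2$, if there is one. By self-contraction, the points $x(t_j)$ have pairwise squared distances at least $2/\beta^2$. For $J$ such points,
$$\frac{J(J-1)}{\beta^2}\le\sum_{i<j}\|x(t_i)-x(t_j)\|^2\le J\sum_j\|x(t_j)-x^*\|^2\le J^2,$$
so $J\le k$. Hence $[0,T]$ splits into at most $k$ intervals. On an interval with left endpoint $a$, inequality (11) gives $W_a''\ge\beta^2W_a$.

*Step 3: growth of $U$.* On such an interval we also have $W_a''\ge U(a)/3$, because $U$ is nondecreasing. If the interval contains $a+2$, then both $W_a(a+2)$ and $W_a'(a+2)$ are at least $2U(a)/3$. Since $\beta\le1$, the inequality $W_a''\ge\beta^2W_a$ yields, for $s\ge a+2$ in the interval,
$$U(s)\ge W_a(s)\ge\tfrac23U(a)e^{\beta(s-a-2)}\ge U(a)e^{\beta(s-a)-3}.$$
The resulting bound on $U(s)$ also holds for $a\le s\le a+2$, by monotonicity. Multiplying over the intervals gives
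$$\ln U(s)\ge\beta s-3k\qquad(0\le s\le T). \tag{12}$$

*Step 4: an upper bound for $U$.* We may assume $T>1$. Let $z$ be a point of the trajectory with $h(z)=1$, and put $y=x^*+(z-x^*)/\kappa\in\mathcal S$. Then $h(y)\ge1/\kappa$ and $f(y)\le f^*+1$. By (2) and (10),
$$\eta^T(x(t)-y)\ge\frac{T-1-t}{\kappa H(t)}\qquad(0\le t\le T-1).$$
Integrating (8) gives $W_0(T-1)\le\frac\kappa2\|x_0-y\|^2\le2\kappa$. Together with (12), this shows that $\beta(T-1)\le\ln(1+2\kappa)+3k$. For the last claim, take $k$ of order $\sqrt{\ln\kappa}$. □

**Remark 1.** These proofs use Assumption 3 only through the inequality $\|\dot x\|\ge\alpha$ on $[0,T]$. Without that assumption, they still bound the length of any initial time interval on which the speed stays above a chosen tolerance $\alpha$.

## 5. Extremal examples

The following lemma lets us construct examples on arbitrary polytopes.

**Lemma 5.** *Let $P$ be a polytope with nonempty interior in a Euclidean space. Let $f$ be a maximum of finitely many functions $f_j$ that are $C^2$ near $P$. Suppose that*

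(a) *$f$ is pseudoconvex on $P$ and $L$-Lipschitz on a convex neighborhood of $P$;*

(b) *at each nonoptimal $x\in P$ there is a feasible direction $d\ne0$ with $\nabla f_j(x)^Td\le-\alpha\|d\|$ for all active $j$.*

*Then an isometric copy of this problem has the form (3) and satisfies Assumptions 1–3 with $l_f=L$. If $P$ is a box, no equality constraints are needed. For all gains satisfying (5) and every feasible initial state, the network follows the unique solution of (6).*

**Proof.** Extend $f$ from a neighborhood of $P$ to an $L$-Lipschitz function on the whole space (McShane, 1934). If $P$ is a box, the problem already has the form (3).

Otherwise write $P=\{y:By\le c\}$, where $B$ has nonzero rows and $\|B\|<1$. The matrix
$$E=\begin{pmatrix}B\\(I-B^TB)^{1/2}\end{pmatrix}$$
satisfies $E^TE=I$. Let $Ax=0$ describe its range. Impose the upper bounds $c$ on the first block of coordinates, and choose all other bounds so wide that $EP$ does not touch them. Then $\mathcal S=EP$, and the image of an interior point of $P$ satisfies Assumption 1. Take $f(E^Tx)$ as the objective, and identify $P$ with $\mathcal S$.

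Assumption 2 follows from (a) and Lemma 1(ii). By (b), $(\eta+\nu)^Td\le-\alpha\|d\|$ for all $\eta\in\partial f(x)$ and $\nu\in N_{\mathcal S}(x)$. This gives Assumption 3.

The right side of (4) is bounded and upper semicontinuous with nonempty compact convex values, so solutions exist (Aubin & Cellina, 1984). They solve (6), as in Lemma 4. For some $K$, the function $f+\frac K2\|\cdot\|^2$ is convex near $P$. Two solutions of (6) therefore satisfy
$$\frac d{dt}\|x-\tilde x\|^2\le2K\|x-\tilde x\|^2,$$
and Gronwall's inequality gives uniqueness. □

### 5.1. Pseudoconvexity on the feasible region

**Theorem 4.** *For every $\kappa\ge1$, $\Theta_{\rm feasible}(\kappa)=\kappa$. The supremum is unchanged if only bound constraints are allowed.*

The trajectory below is a sum of rapid circular motions around a straight segment. Small convex terms switch on each finer rotation only near the coarser curve, where the gradient is already small. The rotations therefore hardly increase the Lipschitz constant.

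**Proof.** By (1), only the lower bound for $\kappa>1$ is needed. Fix $0<\delta\le1/10$ and an integer $m\ge1$. Put
$$s_k=(1+\delta)^{k/2},\qquad a_k=\sqrt\delta\,s_{k-1},$$
so that $s_k^2=1+a_1^2+\dots+a_k^2$. Let $r_1>0$ be small, and put $r_{k+1}=r_k^5$ and $\tau=r_{m+1}$. In Steps 1–3, the symbols $o(\cdot)$ and $O(\cdot)$ refer to $r_1\to0$ with $m$ and $\delta$ fixed, uniformly in the other variables.

Write $x=(z_0,z_1,\dots,z_m)\in\mathbb R\times(\mathbb R^2)^m$, and let
$$P=[-1,2]\times\prod_{k=1}^m[-2r_k,2r_k]^2\ \subset\ \Omega=\{x:\|z_k\|<3r_k,\ 1\le k\le m\}.$$
Define the curve $p(\lambda)=(\lambda,q_1(\lambda),\dots,q_m(\lambda))$ by
$$q_k(\lambda)=r_k\big(\cos(a_k\lambda/r_k),\ \sin(a_k\lambda/r_k)\big).$$
Let $p'_{[i]}$ be $p'(\lambda)$ with the blocks of index greater than $i$ set to zero. Its norm is $s_{\min(i,m)}$. With $y_k=z_k-q_k(\lambda)$, put
$$G_i=z_0-\lambda+\sum_{k=1}^i(q_k')^Ty_k+\|y_i\|^2-r_i^4\qquad(1\le i\le m),$$
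$$G_{m+1}=z_0-\lambda+\sum_{k=1}^m(q_k')^Ty_k,\qquad \Phi(\lambda,x)=\sum_{i=1}^{m+1}(1+G_i/\tau)_+^3-1 .$$
The function $\Phi$ is $C^2$, and it is convex in $x$.

*Step 1: estimates at a zero of $\Phi$.* Let $x\in\Omega$ and $\Phi(\lambda,x)=0$. Then every $G_k\le0$. Call $i$ *live* if $G_i>-\tau$; at least one index is live.

If $i$ is live and $1\le k<i$, then
$$\tau>G_k-G_i=\|y_k\|^2-r_k^4+O(r_{k+1}).$$
Since $\tau\le r_{k+1}=r_k^5$, for small $r_1$ we obtain
$$\|y_k\|\le2r_k^2\qquad(1\le k<i). \tag{13}$$
Using $q_k''=-(a_k/r_k)^2q_k$, we compute
$$\nabla_xG_i=p'_{[i]}+o(1),\qquad-\partial_\lambda G_i=1+\sum_{k=1}^{\min(i,m)}\frac{a_k^2}{r_k^2}\,q_k^Tz_k+o(1).$$
By (13), each term with $k<i$ equals $a_k^2+o(1)$. The term with $k=i$, if present, has absolute value at most $3a_i^2=3\delta s_{i-1}^2$. Hence, for small $r_1$, every live $i$ satisfies
$$(1-4\delta)s_{i-1}^2\le-\partial_\lambda G_i\le(1+4\delta)s_{i-1}^2,\qquad\|\nabla_xG_i\|\le(1+\delta)s_{i-1}. \tag{14}$$

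*Step 2: the objective.* For fixed $x\in\Omega$, the function $\Phi$ tends to $+\infty$ as $\lambda\to-\infty$ and equals $-1$ for large $\lambda$. By (14), $\partial_\lambda\Phi<0$ at each zero. So there is exactly one zero $\lambda=F(x)$. The implicit function theorem gives $F\in C^2(\Omega)$ and
$$\nabla F=\frac{\sum_i\pi_i\nabla_xG_i}{\sum_i\pi_i(-\partial_\lambda G_i)},\qquad\pi_i=(1+G_i/\tau)_+^2. \tag{15}$$
Only live indices contribute. Since $s_{i-1}\ge1$, (14) gives
$$\|\nabla F\|\le L:=\frac{1+\delta}{1-4\delta}.$$

If $F(\tilde x)<F(x)=\lambda$, then $\Phi(\lambda,\tilde x)<0=\Phi(\lambda,x)$. Convexity gives $\nabla_x\Phi(\lambda,x)^T(\tilde x-x)<0$, so $F$ is pseudoconvex on $\Omega$. The same is then true of the objective $f=\max\{F,0\}$.

A live index has $-\tau<G_i\le0$, so $F(x)=z_0+o(1)$. Thus $F<0$ on the face $z_0=-1$, and $f^*=0$.

*Step 3: the slope.* Let $x\in P$ with $F(x)>0$. Let $I$ be the largest live index, and put $d=-p'_{[I-1]}$. This direction is feasible, because $z_0>-1$ and, by (13), the blocks $z_1,\dots,z_{I-1}$ are interior to their squares. For every live $i$,
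$$\nabla_xG_i^Td=-s_{\min(i,I-1)}^2+o(1)\le-(1-\delta)s_{i-1}^2 .$$
By (14) and (15), $\nabla F^Td\le-(1-\delta)/(1+4\delta)$. Since $\|d\|\le s_m$, Lemma 5 applies with
$$\alpha=\frac{1-\delta}{(1+4\delta)s_m}.$$

*Step 4: the trajectory.* At $x=p(\lambda)$ we have $G_{m+1}=0$ and $G_i=-r_i^4<-\tau$ for $i\le m$. Therefore $F(p(\lambda))=\lambda$ and $\nabla F(p(\lambda))=p'(\lambda)/s_m^2$. The solution from $p(1)$ is thus $x(t)=p(1-t/s_m^2)$, and $T=s_m^2$. For small $r_1$ we have $D\le\|p(1)-p(0)\|\le1+\delta$. Consequently
$$\frac{\alpha T}D\ge\frac{(1-\delta)s_m}{(1+\delta)(1+4\delta)},\qquad\frac L\alpha=\frac{(1+\delta)(1+4\delta)s_m}{(1-\delta)(1-4\delta)} .$$
Given $\kappa>1$ and small $\delta$, choose the largest $m$ with $L/\alpha\le\kappa$, and then choose $r_1$. As $\delta\to0$ we have $s_m\to\kappa$, which proves the theorem. □

**Remark 2.** In this example the objective gap decreases linearly in time. Even halving the initial gap takes time $T/2$.

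### 5.2. Pseudoconvexity on the whole space

**Theorem 5.** *For every $\kappa\ge1$, $\Theta_{\rm global}(\kappa)=\sqrt\kappa$. The supremum is unchanged if only bound constraints are allowed.*

**Proof.** By Theorem 1, only the lower bound for $\kappa>1$ is needed. The sublevel sets will be translates of one cone along a zigzag curve. In $\mathbb R^{N+1}$ take the unit vectors
$$c_j=(1-1/\kappa)^{1/2}e_j+\kappa^{-1/2}e_{N+1}\qquad(1\le j\le N).$$
They satisfy $c_i^Tc_j=1/\kappa$ for $i\ne j$.

Fix $0<\delta<1$. Choose smooth functions $\pi_j:\mathbb R\to[0,1]$ with sum $1$, such that $\pi_j=1$ on a subinterval of $[(j-1)/N,j/N]$ of length $(1-\delta)/N$. Define
$$p(\lambda)=\int_0^\lambda\sum_j\pi_j(s)c_j\,ds,\qquad\chi_j(\lambda)=c_j^Tp(\lambda).$$
Then $\kappa^{-1/2}\le\|p'\|\le1$ and $1/\kappa\le\chi_j'\le1$. Put
$$f_j(x)=\chi_j^{-1}(c_j^Tx),\qquad f=\max\{0,f_1,\dots,f_N\}.$$
The function $f$ is $\kappa$-Lipschitz. If $f(y)<f(x)$, then $c_j^Ty<c_j^Tx$ for every $j$ active at $x$. Hence $f$ is pseudoconvex on the whole space.

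Let $P=[-R,2]^{N+1}$. Take $R$ so large that $c_j^Tx<0$ whenever $x\in P$ and either $x_j$ or $x_{N+1}$ equals $-R$. At $x\in P$ with $\lambda=f(x)>0$, obtain $d$ from $-p'(\lambda)$ by setting to zero the entries for which $x_i=-R$. No entry of $d$ is positive, so $d$ is feasible, and $\|d\|\le1$.

An active $j$ has $c_j^Tx>0$, so entries $j$ and $N+1$ were not changed. Thus $c_j^Td=-\chi_j'(\lambda)$ and $\nabla f_j^Td=-1$. Lemma 5 applies with $L=\kappa$ and $\alpha=1$, and $f$ needs no extension.

At $p(\lambda)$ with $\lambda>0$, all $f_j$ are active and $\nabla f_j=c_j/\chi_j'$. Since $\sum_j\pi_j\chi_j'=\|p'\|^2$,
$$\frac{p'}{\|p'\|^2}=\sum_j\frac{\pi_j\chi_j'}{\|p'\|^2}\nabla f_j\in\partial f(p(\lambda)).$$
The solution from $p(1)$ is therefore $p(\lambda(t))$ with $\dot\lambda=-\|p'\|^{-2}$. It follows that
$$T=\int_0^1\|p'\|^2d\lambda\ge1-\delta,$$
$$D^2\le\|p(1)\|^2\le\frac1\kappa+\sum_j\Big(\int_0^1\pi_j\Big)^2\le\frac1\kappa+\frac1N+\delta .$$
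Let $N\to\infty$ and $\delta\to0$. □

### 5.3. Maxima of linear fractional functions

**Theorem 6.** *There is an absolute constant $c>0$ such that*
$$c\,\kappa^{1/3}\le\Theta_{\max}(\kappa)\le(4\kappa)^{1/3}\qquad(\kappa\ge1).$$
*The lower bound holds for maxima of linear fractional functions.*

As in the classical lower bounds for first-order methods (Nesterov, 2004), the example releases its coordinates one at a time.

**Proof.** The upper bound is Theorem 2. For the lower bound, let $N=4M+2$ with an integer $M\ge1$, and let
$$P=\{x\in\mathbb R^N:1\ge x_1\ge\dots\ge x_N\ge0\}.$$
For $j,k\ge1$ with $j+k-1\le N$, let $\bar x_{jk}$ be the mean of $x_j,\dots,x_{j+k-1}$. Put
$$c_k=2-\sqrt{k/N}\in[1,2),\qquad f_{jk}(x)=j-\frac{c_k}{\bar x_{jk}+1/(2N)},\qquad f=\max\Big\{0,\ \max_{j,k}f_{jk}\Big\}.$$
Then $f^*=f(0)=0$, and $f$ is pseudoconvex on $P$ by Lemma 2. For a pair $(j,k)$ active at $x\in P$, write
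$$\Gamma=j-f(x)=\frac{c_k}{\bar x_{jk}+1/(2N)} .$$
Then $2/3\le\Gamma\le j\le N$ and $\nabla f_{jk}=(\Gamma^2/c_k)\nabla\bar x_{jk}$.

*Step 1: the Lipschitz constant.* We claim that $\Gamma\le5\sqrt{kN}$. This is clear if $j\le k$. If $j>k$, the ordering of the coordinates gives $\bar x_{j-k,2k}\ge\bar x_{jk}$. Hence
$$j-\Gamma\ge f_{j-k,2k}(x)\ge j-k-\frac{c_{2k}}{c_k}\Gamma .$$
This gives $k\ge\Gamma(c_k-c_{2k})/c_k\ge\frac15\Gamma\sqrt{k/N}$, which proves the claim.

Active gradients therefore have norm at most $\Gamma^2/\sqrt k\le5N^{3/2}$. By compactness, $f$ is $6N^{3/2}$-Lipschitz on a convex neighborhood of $P$.

*Step 2: the slope.* Let $\lambda=f(x)$. The inequalities $f_{i1}(x)\le\lambda$ give
$$x_i\le\frac{2}{i-\lambda}\qquad(i>\lambda). \tag{16}$$
If $\lambda>0$, put $d_i=-x_i$ for $i>\lambda$ and $d_i=0$ otherwise. This direction is feasible, and
$$\|d\|^2\le1+4\sum_{l\ge1}l^{-2}<9.$$
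An active pair has $j>\lambda$. It also has $\bar x_{jk}\ge1/(2N)$, because $\Gamma\le N$. Thus
$$\nabla f_{jk}^Td=-\Gamma\,\frac{\bar x_{jk}}{\bar x_{jk}+1/(2N)}\le-\frac13 .$$
Lemma 5 applies with $\alpha=1/9$, so that $L/\alpha=54N^{3/2}$.

*Step 3: the trajectory.* Start at $(1,\dots,1)$, where $4M\le f\le N$ and $D\le\sqrt N$. Fix $i\in\{4,8,\dots,4M\}$.

While $f(x(t))\ge i$, every active pair has $j>i$. So the first $i$ entries of $\eta$ vanish in $\dot x=-\eta-\nu$. Let $y\in P$ be $x(t)$ with its first $i$ entries replaced by $1$. Then
$$\frac d{dt}\,\frac12\sum_{l\le i}(1-x_l)^2=(x-y)^T\dot x=\nu^T(y-x)\le0 .$$
Hence $x_i=1$ when $f=i$. By (16), $x_i\le1/2$ when $f=i-4$.

Summing over $i$ shows that the trajectory has length at least $M/2\ge N/12$. By (9), $T\ge N/144$, so $\alpha T/D\ge\sqrt N/1296$. Since $\Theta_{\max}$ is nondecreasing and at least $1$, the lower bound follows for all $\kappa\ge1$. □

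### 5.4. Linear fractional programming

**Theorem 7.** *As $\kappa\to\infty$,*
$$\ln\kappa-2\ln\ln\kappa-O(1)\le\Theta_{\rm ratio}(\kappa)\le\ln\kappa+O(\sqrt{\ln\kappa}).$$
*The lower bound holds for linear fractional programs.*

The trajectory below is a traveling wave that moves along a sphere.

**Proof.** The upper bound is Theorem 3. Let $k\ge2$ be an integer, and put $N=k^2$ and $q=e^{1/k}$. For $s=1,2$ put $\Sigma_s=\sum_{j\ge1}j^sq^{-2j}$. Summing these series gives
$$\rho:=\Sigma_2/\Sigma_1=\coth(1/k),\qquad C:=\Sigma_1/\sqrt{\Sigma_2}=\big(2\sinh(2/k)\big)^{-1/2}.$$

Work in the space of square-summable sequences indexed by the integers $i\le N$. Define the unit vectors
$$p_m(i)=\Sigma_2^{-1/2}q^{\,i-m}(m-i)_+\qquad(0\le m\le N).$$
They are linearly independent, so their span $V$ is a Euclidean space of dimension $N+1$. The angle $\phi$ between consecutive vectors satisfies
$$\cos\phi=q^{-1}(1+1/\rho)=1/\cosh(1/k),$$
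so $\phi=1/k+O(k^{-3})$. In $V$ take the polytope
$$P=\Big\{\sum_m\theta_mp_m:\ \theta_m\ge0,\ \ 1/k\le\sum_m\theta_m\le1\Big\}.$$

Let $f=w/h$, where $h(x)=\sum_iq^ix_i$ and $w(x)=\sum_i(i+\rho)q^ix_i$. Direct summation gives $h(p_m)=Cq^m$ and $w(p_m)=Cmq^m$. With $Z=\sum_mq^m\theta_m$, it follows that
$$f=Z^{-1}\sum_mmq^m\theta_m\in[0,N],\qquad\nabla f^Tp_m=q^m(m-f)/Z. \tag{17}$$
In particular, $f^*=0$ is attained at $p_0/k$.

*Step 1: the Lipschitz constant.* The gradient $\nabla f$ in $V$ is the orthogonal projection of the sequence
$$G_i=q^i(i+\rho-f)/h(x).$$
On $P$ we have $h\ge C/k$, and $C$ is of order $\sqrt k$. Hence
$$\|G\|\le\frac kC\,q^N\Big(\sum_{j\ge0}(j+N+\rho)^2q^{-2j}\Big)^{1/2}=O(k^3e^k).$$
We can therefore take $L=O(k^3e^k)$ near $P$.

*Step 2: the slope.* At a nonoptimal point, $M=\sum_{m\ge1}\theta_m$ is positive. The direction
$$d=\sum_{m\ge1}\theta_m(p_{m-1}-p_m)$$
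is feasible, and $\|d\|\le M\phi$. By (17), $\sum_{m\ge1}\theta_mq^m(m-f)=\theta_0f$, and so
$$Z\,\nabla f^Td=-q^{-1}(Z-\theta_0)-(1-q^{-1})\theta_0f .$$
Also $(Z-\theta_0)/Z\ge M/(\theta_0+M)\ge M$. Thus $\nabla f^Td\le-M/q$, and Lemma 5 applies with $\alpha=1/(q\phi)$. This gives $L/\alpha=O(k^2e^k)$.

*Step 3: the trajectory.* Put $\gamma=\cos(\phi/2)$, and consider the short circular arc of radius $\gamma$ from $\gamma p_m$ to $\gamma p_{m-1}$. On it $\theta_m+\theta_{m-1}\in[\gamma,1]$, so the arc lies in $P$. At a point $x$ of the arc, let $g$ be $G$ with the entries $i\ge m$ set to zero.

The plane spanned by $p_m$ and $p_{m-1}$ consists of the sequences that vanish for $i\ge m$ and equal $q^i$ times an affine function of $i$ for $i<m$. So $g$ lies in this plane, and $G-g$ is orthogonal to it.

Since $f(x)\le m$, the entries of $G-g$ are nonnegative. So are the entries of every $y\in P$. Hence
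$$(g-\nabla f)^T(y-x)=(g-G)^Ty\le0,$$
which shows that $-g\in-\nabla f(x)-N_P(x)$.

The vector $g$ is the gradient of $f$ within the plane. It is nonzero by (17), and it is orthogonal to $x$ because $f$ is homogeneous of degree zero. The equation $\dot x=-g$ therefore traverses the arc, and its solution solves (6).

The network started at $\gamma p_N$ thus runs through all $N$ arcs. Its path has length $N\gamma\phi$, while $\Delta(0)=N$ and $D\le1+1/k$. By (9),
$$\frac{\alpha T}D\ge\frac{N\gamma^2\phi}{q(1+1/k)}=k-O(1).$$
Since $L/\alpha=O(k^2e^k)$, we can choose $k=\ln\kappa-2\ln\ln\kappa-O(1)$ with $L/\alpha\le\kappa$. □

**Remark 3.** All four examples work for every choice of gains satisfying (5), so larger penalties do not shorten their settling times. The lower bounds also apply to any other model whose trajectories from feasible states solve (6).

## 6. Conclusions

Under the hypotheses of the finite-time theorem of Liu et al. (2012), the estimate $T\le\epsilon l_fD/\alpha^2$ for feasible initial states is best possible, including its constant. Stronger structure reduces the factor $\kappa$ in (1). It becomes $\sqrt\kappa$ for objectives that are pseudoconvex and $l_f$-Lipschitz on the whole space, order $\kappa^{1/3}$ for maxima of convex–concave ratios, and asymptotically $\ln\kappa$ for one ratio. Each reduction is matched by an example.

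These suprema range over all dimensions, and the lower bounds concern the dynamics (4) and (6). The worst case in a fixed dimension and the leading constant for maxima of ratios are not determined here.

## References

Aubin, J.-P., & Cellina, A. (1984). *Differential inclusions*. Springer.

Clarke, F. H. (1983). *Optimization and nonsmooth analysis*. Wiley.

Daniilidis, A., Ley, O., & Sabourau, S. (2010). Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *Journal de Mathématiques Pures et Appliquées*, 94, 183–199.

De Bernardi, C. A., & Veselý, L. (2026). Extending quasiconvex functions from uniformly convex sets. arXiv:2603.05206.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, 13, 492–498.

Forti, M., Nistri, P., & Quincampoix, M. (2004). Generalized neural network for nonsmooth nonlinear programming problems. *IEEE Transactions on Circuits and Systems I*, 51, 1741–1754.

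Gupta, C., Balakrishnan, S., & Ramdas, A. (2021). Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22. arXiv:1908.01089.

Hu, X., & Wang, J. (2006). Solving pseudomonotone variational inequalities and pseudoconvex optimization problems using the projection neural network. *IEEE Transactions on Neural Networks*, 17, 1487–1499.

Hu, Y., Li, J., & Yu, C. K. W. (2020). Convergence rates of subgradient methods for quasi-convex optimization problems. *Computational Optimization and Applications*, 77. arXiv:1910.10879.

Kennedy, M., & Chua, L. (1988). Neural networks for nonlinear programming. *IEEE Transactions on Circuits and Systems*, 35, 554–562.

Kiwiel, K. C. (2001). Convergence and efficiency of subgradient methods for quasiconvex minimization. *Mathematical Programming*, 90, 1–25.

Liu, N., Wang, J., & Qin, S. (2022). A one-layer recurrent neural network for nonsmooth pseudoconvex optimization with quasiconvex inequality and affine equality constraints. *Neural Networks*, 147, 1–9.

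Liu, Q., Guo, Z., & Wang, J. (2012). A one-layer recurrent neural network for constrained pseudoconvex optimization and its application for dynamic portfolio optimization. *Neural Networks*, 26, 99–109.

Manselli, P., & Pucci, C. (1991). Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38, 211–227.

McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 837–842.

Nesterov, Y. (2004). *Introductory lectures on convex optimization*. Kluwer.

Qin, S., Bian, W., & Xue, X. (2013). A new one-layer recurrent neural network for nonsmooth pseudoconvex optimization. *Neurocomputing*, 120, 655–662.

Tank, D., & Hopfield, J. (1986). Simple neural optimization networks: An A/D converter, signal decision circuit, and a linear programming circuit. *IEEE Transactions on Circuits and Systems*, 33, 533–541.

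Xu, C., Chai, Y., Qin, S., Wang, Z., & Feng, J. (2020). A neurodynamic approach to nonsmooth constrained pseudoconvex optimization problem. *Neural Networks*, 124, 180–192.
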